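\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Terminating Footstep Planners for Algebraic Action Sets:\\ Clearance and Workspace Size Bound the Number of Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A footstep planner with a finite action set can generate infinitely many foot placements in a bounded room, so it need not stop when no plan exists. Merging nearby placements makes it stop, but the usual guarantees for merging depend on the unknown length of a solution. We remove this dependence for every finite set of planar or spatial rigid-motion actions with algebraic entries, reversible or not. If a workspace of radius $D$ with arbitrary obstacles admits a plan with clearance $\delta$, then it admits a plan with clearance $\delta/2$ whose length is bounded by a computable function of the action set, $D$ and $\delta$. A pruned search therefore either returns an exact plan or establishes that none has clearance $\delta$. In semi-algebraic environments, one can compute either a plan or a semi-algebraic certificate that none has clearance $\delta$. For a fixed action set whose rotations generate a finite group, the number of steps and the number of feasibility tests are polynomial in $D/\delta$. Without that condition, exponentially many steps can be necessary.
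\end{abstract}

\section{Introduction}

An autonomous walking robot needs to know when to give up on a route. Most completeness guarantees for locomotion planning do not tell it. They promise that an existing solution will eventually be found, after a time that depends on that solution.

Kuffner et al.~\cite{kuffner} plan footsteps by searching over a finite set of actions, each of which places one foot at a fixed pose relative to the other. Maneuver automata \cite{frazzoli} use the same model for vehicles. The search finds a plan if one exists. However, the reachable poses can be dense, even in a bounded region \cite[Sec.~14.2.2]{lavalle}, and an unsuccessful search may then run forever. State lattices \cite{pivtoraiko} avoid this by restricting the actions. Other planners discard states that are close to earlier ones \cite{barraquand,cheng,paden}. Their guarantees are asymptotic in the resolution or involve a bound on the length of a solution.

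Continuous formulations share the difficulty. The mixed-integer program of Deits and Tedrake \cite{deits} takes a maximum number of steps as input. The Multi-modal PRM \cite{hauser} is probabilistically complete, but does not detect infeasibility.

The Randomized Possibility Graph of Grey, Ames and Liu \cite{greyrpg} brackets feasibility between a simple necessary condition and a simple sufficient one. Routes that fall between the two are handed to a sampling planner, which may never answer. The completeness proof \cite{grey} bounds the probability that footstep sampling fails in terms of the number $M$ of steps of a hypothetical solution and the room that this solution leaves around each step. That analysis, and its comparison with action-set planners, suggest two questions. Can $M$ be eliminated, leaving only the clearance and the size of the workspace? Is there always a finitely described necessary condition that is also sufficient, up to clearance?

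In this paper we answer both questions affirmatively for finite action sets with algebraic entries, in bounded planar or spatial workspaces.
\begin{itemize}
\item For compact semi-algebraic constraints, some semi-algebraic relation lies between reachability and approximate reachability under slightly relaxed constraints (Theorem~\ref{thm:relation}). This yields infeasibility certificates (Theorem~\ref{thm:cert}).
\item For arbitrary constraints, a plan with clearance $\delta$ can be replaced by one with clearance $\delta/2$ and computably bounded length. Pruned search at a computable resolution is therefore complete at clearance $\delta$ (Theorem~\ref{thm:main}).
\item The bound is polynomial for each fixed action set whose rotations generate a finite group, as happens in the plane when all turns are whole numbers of degrees (Theorem~\ref{thm:poly}). It can be exponential otherwise (Theorem~\ref{thm:lower}).
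\end{itemize}

The mere existence of a bound is easy, since only finitely many environments can be distinguished at a given precision. The difficulty is to compute it. Cutting out every nearly closed loop fails, because the errors add up, and because many laps around such a loop may be the only way to reach a foothold. Allowing an error in each step, as in robust verification \cite{asarin}, changes the problem: a robot confined to a lattice could then drift anywhere. Here the actions stay exact and only the constraints have a margin. Some margin is needed in general, since irrational shifts modulo one with exact zero tests simulate counter machines, as in \cite{reif}.

The closest result we know is that of Blondel et al.~\cite{blondel}, who decide strict threshold questions for products of orthogonal matrices by showing that their closure is a computable algebraic group. They have no constraints on intermediate states, and with obstacles the feasible products no longer form a semigroup. We use local groups instead, in the spirit of Salem's work on pseudogroups of isometries \cite{salem}. We also borrow the summarizing of loops by single transitions \cite{boigelot}, the parallel search for a run and an invariant \cite{leroux}, and the use of the Steinitz lemma to order integer solutions \cite{eisenbrand}.

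\section{Problem Definition}

\subsection{Modes and Actions}

Let $G=\mathrm{SE}(d)$ with $d\in\{2,3\}$, and let $F$ be a finite set of \emph{stance types}, such as $\{\text{Left},\text{Right}\}$. A \emph{mode} is a pair $x=(f,h)\in F\times G$. Its \emph{position} is $h(0)$ and its \emph{heading} is the rotation part of $h$. For $g\in G$, write $gx=(f,gh)$ and $xg=(f,hg)$.

An \emph{action} $e=(f,a,f')$, with $a\in G$, takes $x=(f,h)$ to $x\cdot e=(f',ha)$. Throughout, the action set $\A$ is finite and the matrix entries of each $a$ are real algebraic numbers. We do not assume that actions can be undone. The subgroup of $G$ generated by the motions $a$ is denoted by $\Gamma$.

A \emph{problem} consists of a start mode $x_0$, a goal set $C_{\rm goal}$, and, for each action $e$, the set $C_e$ of modes from which $e$ is feasible. These sets are arbitrary, so they can express ground support, balance and collisions of the whole body. A \emph{walk} is a sequence $x_j=x_{j-1}\cdot e_j$, $j=1,\dots,M$. A walk from the start is a \emph{plan} if $x_{j-1}\in C_{e_j}$ for all $j$ and $x_M\in C_{\rm goal}$. The problem has \emph{radius $D$} if $x_0$ and all modes in $C_e$, $C_e\cdot e$ and $C_{\rm goal}$ have positions of norm at most $D$.

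\subsection{Clearance and Completeness}

Fix rational numbers $0<\delta\le 1\le D$. We measure a rigid motion by how far it displaces the workspace:
\[
|g|=\max_{\|p\|\le D}\|gp-p\|.
\]
Then $|g^{-1}|=|g|$ and $|gg'|\le|g|+|g'|$. Put $\dist((f,h),(f,h'))=|h'h^{-1}|$, and let modes of different types be infinitely far apart. This metric is semi-algebraic, induces the usual topology, and satisfies
\begin{equation}\label{eq:iso}
\dist(x,gx)=|g|,\qquad \dist(x\cdot e,y\cdot e)=\dist(x,y).
\end{equation}
In particular, applying $g$ to a walk gives another walk and moves every mode by $|g|$, however long the walk is.

Let $C^{-\delta}$ be the set of modes whose closed $\delta$-ball lies in $C$. A plan has \emph{clearance $\delta$} if it is a plan for the sets $C_e^{-\delta}$ and $C_{\rm goal}^{-\delta}$. A planner is \emph{complete at clearance $\delta$} if it always stops, returns only valid plans, and returns one whenever a plan with clearance $\delta$ exists. This is similar to resolution-exactness \cite{yap}.

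\subsection{Pruned Search}

\emph{Pruned search at resolution $\varepsilon$} begins by storing $x_0$. It tries every action from every stored mode, in any order. If the action is feasible, the resulting mode is stored unless it is within $\varepsilon$ of a mode that is already stored. The search succeeds when it stores a goal mode and fails when nothing is left to try. Modes are never rounded, so a returned plan is exact.

\section{Proof of Completeness}

We first show that the small displacements which the robot can both make and undo form a Lie group. We then add finitely many such groups as extra moves, until every reachable mode can be reached in a bounded number of moves. This gives certificates, and the certificates give a computable bound on the number of steps.

\subsection{Local Groups of Motion}

We use the classification of connected Lie subgroups of $\mathrm{SE}(3)$ \cite{selig}, which includes those of $\mathrm{SE}(2)$. All are closed. All are semi-algebraic except for two families: the screw motions of a fixed pitch $p\ne0$ about an axis, and these screw motions combined with all translations perpendicular to the axis.

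\begin{lemma}\label{lem:alg}
If $K\subseteq G$ is a closed connected subgroup in which $\Gamma\cap K$ is dense, then $K$ is semi-algebraic.
\end{lemma}

\begin{proof}
Otherwise there are a unit vector $v$ and a continuous surjective homomorphism $\theta:K\to\R$ such that each $k$ rotates by $\theta(k)$ about the direction $v$ and advances by $p\theta(k)$ along it. The group $\Theta=\theta(\Gamma\cap K)$ is dense in $\R$.

The vector $v$ is algebraic, being the axis of a nontrivial algebraic rotation. Hence $e^{i\theta}$ and $p\theta$ are algebraic for all $\theta\in\Theta$. The Gelfond--Schneider theorem \cite{baker} says that an algebraic ratio of nonzero logarithms of algebraic numbers is rational. So any two nonzero members of $\Theta$ have a rational ratio.

The numbers $e^{\pm i\theta}$ lie in the number field generated by $i$, $v$ and the entries of the actions. As eigenvalues of rotations from $\Gamma$, they are integral over the ring generated by those entries. They are therefore $S$-units for a fixed finite set $S$ of primes, and the $S$-units form a finitely generated group. It follows that $\Theta$ is finitely generated. It is then cyclic, which contradicts density.
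\end{proof}

\textbf{Definitions:} A \emph{$t$-walk} is a walk in which each action $e$ is applied at distance at most $t$ from $C_e$. Write $x\preceq_t y$ if, for every $\varepsilon>0$, some $(t+\varepsilon)$-walk from $x$ ends within $\varepsilon$ of $y$. Write $x\sim_t y$ if $x\preceq_t y$ and $y\preceq_t x$.

By \eqref{eq:iso},
\begin{equation}\label{eq:shift}
x\preceq_t y\ \Longrightarrow\ gx\preceq_{t+|g|}gy .
\end{equation}
The relation $\preceq_t$ is transitive: to join two walks, displace the second by the arbitrarily small error of the first. It is closed for the same reason: if $x_n\preceq_t y_n$ and $(x_n,y_n)\to(x,y)$, displace the walks from $x_n$ so that they begin at $x$.

\begin{lemma}\label{lem:local}
Let $0\le t<t'$. Each mode $x$ has a closed connected subgroup $H(x)\subseteq G$ such that:
\begin{enumerate}
\item[(a)] $x\sim_{t'}gx$ for all $g\in H(x)$ close enough to $1$;
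\item[(b)] $g\in H(x)$ for all $g$ close enough to $1$ with $x\sim_t gx$;
\item[(c)] $H(y)=H(x)$ whenever $y\sim_t x$.
\end{enumerate}
\end{lemma}

\begin{proof}
We follow the proof of Cartan's closed subgroup theorem while tracking the tolerance. The sets $L_s=\{g: x\sim_s gx\}$ are closed. By \eqref{eq:shift}, $g\in L_s$ implies $g^{-1}\in L_{s+|g|}$. Also, a product of members of $L_s$ lies in $L_{s+\rho}$ if all its partial products have size at most $\rho$.

Let $\mathfrak h$ consist of those $\xi$ in the Lie algebra of $G$ for which there is $s<t'$ with $\exp(u\xi)\in L_s$ for all small $|u|$. Take $\xi,\zeta\in\mathfrak h$. In the formula
\[
\exp(u(\xi+\zeta))=\lim_{n}\big(\exp(u\xi/n)\exp(u\zeta/n)\big)^n,
\]
all partial products have size $O(|u|)$. So $\mathfrak h$ is a linear subspace. The products $\exp(v\xi)\exp(u\zeta)\exp(-v\xi)$ show that $\mathrm{Ad}(\exp v\xi)\zeta\in\mathfrak h$ for small $v$. Differentiating gives $[\xi,\zeta]\in\mathfrak h$.

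Let $H(x)$ be the connected subgroup with Lie algebra $\mathfrak h$. It is closed by the classification. Products of small exponentials along a basis of $\mathfrak h$ fill a neighborhood of $1$ in $H(x)$, and lie in a single $L_s$ with $s<t'$. This proves (a).

Suppose that $g_n\in L_t\setminus H(x)$ and $g_n\to1$. Write $g_n=k_n\exp\zeta_n$, where $k_n\to1$ in $H(x)$ and $0\ne\zeta_n\to0$ in a linear complement of $\mathfrak h$. For large $n$, both $\exp(\pm\zeta_n)$ lie in a single $L_s$ with $s<t'$. Pass to a subsequence with $\zeta_n/\|\zeta_n\|\to\zeta$. The powers $\exp(\lfloor u/\|\zeta_n\|\rfloor\zeta_n)$ show that $\exp(u\zeta)\in L_{s+O(|u|)}$. So the unit vector $\zeta$ lies in both $\mathfrak h$ and its complement, a contradiction. This proves (b).

If $y\sim_t x$ and $g\in L_s$, then $y\sim_t x\sim_s gx\sim_{t+|g|}gy$. Hence the algebra of $x$ is contained in that of $y$, and (c) follows by symmetry.
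\end{proof}

\subsection{Completeness of Semi-algebraic Necessary Conditions}

Assume for now that the sets $C_e$ are compact and semi-algebraic.

\textbf{Definitions:} A \emph{slide of tolerance $t$} is a pair $(B,K)$ with the following properties.
\begin{itemize}
\item The \emph{region} $B$ is a compact semi-algebraic set of modes of one type.
\item $K$ is a closed connected subgroup in which $\Gamma\cap K$ is dense.
\item On some open neighborhood $W$ of $B$, we have $x\sim_t xk$ whenever $k\in K$ and $x,xk\in W$.
\end{itemize}
The dimension of the slide is $\dim K$. Given a finite family of slides, a \emph{move} is either a feasible action or a passage from $x$ to $xk$, with $x,xk\in B$ and $k\in K$, for one of the slides. A \emph{chain} is a sequence of moves. It is \emph{shortest} if no chain with the same endpoints has fewer moves.

The family has \emph{level $i$} if there is $N$ such that every shortest chain with $N$ moves visits the region of a slide of dimension at least $i$.

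\begin{lemma}\label{lem:raise}
Let $t<t''$. A finite family of tolerance $t$ and level $i$ extends to a finite family of tolerance $t''$ and level $i+1$.
\end{lemma}

\begin{proof}
Label each mode of a shortest chain with the action or slide used next and with the list of regions containing the mode. There are finitely many labels, and the modes range over a compact set. Let $\Omega$ be the set of infinite labeled sequences that are termwise limits of labeled shortest chains whose lengths tend to infinity. It is compact and is mapped into itself by the shift. Its members are chains, because each kind of move is a closed relation. Call a member \emph{recurrent} if it is the limit of its own shifts along a sequence of times tending to infinity.

\emph{Claim: every recurrent member of $\Omega$ has a mode in the interior of the region of some slide of tolerance $t''$ and dimension at least $i+1$.}

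Let its modes be $x_j=(f_j,h_j)$. Since the family has level $i$, and shifts of recurrent sequences are recurrent, we may assume that the label of $x_0$ lists the region of a slide $(B_0,K_0)$ with $\dim K_0\ge i$. For $j\le n$ we have $x_0\preceq_t x_j\preceq_t x_n$, and $x_n$ returns arbitrarily close to $x_0$. Hence $x_j\sim_t x_0$ for all $j$.

Choose $t'\in(t,t'')$. By Lemma~\ref{lem:local}(c), all the $x_j$ have the same group $H$. Put $H_j=h_j^{-1}Hh_j$. Let $L$ be the closure of $\Gamma\cap H_0$, and let $K$ be the identity component of $L$. Since $K$ is open in $L$, the subgroup $\Gamma\cap K$ is dense in $K$.

If $x_j$ lies in the region of a slide $(B',K')$, then Lemma~\ref{lem:local}(b) and the connectedness of $K'$ give $K'\subseteq H_j$. A slide move therefore leaves $H_j$ unchanged. Consequently
\[
H_j=w_j^{-1}H_0w_j,
\]
where $w_j\in\Gamma$ is the product of the motions of the actions among the first $j$ moves. The group $w_jK'w_j^{-1}$ is thus a connected subgroup of $H_0$ in which elements of $\Gamma$ are dense, so it lies in $K$. In particular $K_0\subseteq K$. Moreover, moving the slide factors to the left shows that \emph{every} chain with the same first $n$ labels satisfies
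\begin{equation}\label{eq:coset}
(h_0')^{-1}h_n'\in Kw_n,
\end{equation}
where $h_j'$ are its poses.

Choose $n\ge2$ such that $x_n$ has the same label as $x_0$ and is very close to it. By Lemma~\ref{lem:local}(b), $h_0^{-1}h_n\in H_0$. Then \eqref{eq:coset} gives $w_n\in\Gamma\cap H_0$, and hence $h_0^{-1}h_n\in L$. This element is close to $1$, so it lies in $K$. Thus $w_n\in K$.

Some finite shortest chain has the same first $n+1$ labels. Its modes $x_0'$ and $x_n'$ lie in $B_0$, and $x_n'\in x_0'K$ by \eqref{eq:coset}. If $K=K_0$, one slide would replace $n$ of its moves. Therefore $K\supsetneq K_0$, and $\dim K\ge i+1$.

Let $W$ be a small open ball about $x_0$. If $x,xk\in W$ with $k\in K$, then $k$ is close to $1$, so $x_0\sim_{t'}x_0k$ by Lemma~\ref{lem:local}(a). Writing $x=gx_0$ with $|g|\le t''-t'$ gives $x\sim_{t''}xk$. A smaller closed ball, together with $K$, is the slide that the claim requires.

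Birkhoff's theorem \cite{furstenberg} says that a continuous self-map of a nonempty compact metric space has a recurrent point. Apply it to the closure of the orbit of any member of $\Omega$. By the claim, that member visits the interior of one of the new regions. By compactness, finitely many new slides serve all of $\Omega$. Add them to the family.

Every sufficiently long shortest chain of the old family visits an added region. Otherwise a limit of counterexamples would be a member of $\Omega$ avoiding all their interiors. A shortest chain of the new family either uses an added slide or is a shortest chain of the old family. So the new family has level $i+1$.
\end{proof}

\begin{theorem}\label{thm:relation}
Let $\A$ be algebraic, let the sets $C_e$ be compact and semi-algebraic, and let $\tau>0$. There is a reflexive, transitive, semi-algebraic relation $R$ on modes such that:
\begin{enumerate}
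\item $(x,x\cdot e)\in R$ for all $e$ and all $x\in C_e$;
\item if $(x,y)\in R$, then $\tau$-walks from $x$ end arbitrarily close to $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Slides with $K=\{1\}$ whose regions cover the sets $C_e$ form a family of tolerance $0$ and level $0$. Apply Lemma~\ref{lem:raise} $\dim G+1$ times, ending with a tolerance $t<\tau$. No slide has dimension $\dim G+1$, so shortest chains now have bounded length.

Let $R$ relate the endpoints of chains. It is a finite union of finite compositions of moves, so it is semi-algebraic by Lemma~\ref{lem:alg} and the Tarski--Seidenberg theorem \cite{bpr}. Each move lies in the transitive relation $\preceq_t$, which gives the second property.
\end{proof}

In the language of \cite{greyrpg}, membership in $R$ is a necessary condition for reachability. It becomes sufficient once the constraints and the target are relaxed by $\tau$.

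\textbf{Definition:} A \emph{certificate} is a semi-algebraic set $I$ of modes that contains $x_0$, is disjoint from $C_{\rm goal}^{-\delta}$, and contains $x\cdot e$ whenever $x\in I\cap C_e^{-\delta}$. It proves that no plan has clearance $\delta$.

\begin{theorem}\label{thm:cert}
There is an algorithm that takes an algebraic action set, $D$, $\delta$, an algebraic start, and bounded semi-algebraic sets $C_e$ and $C_{\rm goal}$ with algebraic coefficients, and returns either a plan or a certificate.
\end{theorem}

\begin{proof}
Enumerate action sequences and, in parallel, semi-algebraic sets with algebraic coefficients. Tarski's decision procedure \cite{bpr} tests whether each is a plan or a certificate.

To see that this stops, apply Theorem~\ref{thm:relation} to the closures of the sets $C_e^{-\delta}$, with $\tau=\delta/2$. The $\tau$-walks for these sets are feasible in the original problem. Let $I=\{y:(x_0,y)\in R\}$. If $I$ meets $C_{\rm goal}^{-\delta}$, a plan exists. Otherwise $I$ is a certificate, possibly with transcendental coefficients. Being a certificate is a first-order condition on those coefficients, so by the transfer principle for real closed fields it also has an algebraic solution.
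\end{proof}

\subsection{Overall Completeness}

We now drop all assumptions on the shape of the constraints.

\begin{theorem}\label{thm:main}
There is a computable function $N=N(\A,D,\delta)\ge1$, defined for all algebraic action sets, with the following properties for every problem of radius $D$.
\begin{enumerate}
\item If some plan has clearance $\delta$, then some plan with at most $N$ steps has clearance $\delta/2$.
\item Pruned search at resolution $\varepsilon=\delta/(2N)$ is complete at clearance $\delta$ and stores $O(|F|(DN/\delta)^6)$ modes. In breadth-first order, it returns a plan no longer than any plan with clearance $\delta$.
\end{enumerate}
The second property holds for any $N$ that satisfies the first.
\end{theorem}

\begin{proof}
Let $\gamma=\delta/10$. Compute a finite set $Y$ of algebraic modes such that every mode with position of norm at most $D$ is within $\gamma$ of $Y$. A \emph{test problem} has its start in $Y$, and its goal and feasibility sets are unions of closed $3\gamma$-balls centered in $Y$. There are finitely many test problems. Run the algorithm of Theorem~\ref{thm:cert} on each, with clearance $\gamma$, and let $N\ge1$ bound the lengths of all returned plans.

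Let $x_0,\dots,x_M$ be a plan with clearance $\delta$ in an arbitrary problem. Choose $y_j\in Y$ within $\gamma$ of $x_j$, and write $y_0=gx_0$. Consider the test problem that starts at $y_0$, permits each $e_j$ in the ball about $y_{j-1}$, and has the ball about $y_M$ as its goal. The walk $gx_0,\dots,gx_M$ solves it with clearance $\gamma$. There is no certificate, so the algorithm returned a plan of at most $N$ steps.

Apply $g^{-1}$ to that plan. It now starts at $x_0$ and ends within $5\gamma$ of $x_M$. Each of its actions is applied within $5\gamma$ of a mode where the original plan applies the same action. Since $5\gamma=\delta/2$, this proves the first property.

The modes stored by pruned search are $\varepsilon$-separated. Within the workspace, $\dist$ is at most the distance between positions plus $2D$ times the operator-norm distance between headings. Since $\dim G\le6$, packing gives the bound on stored modes, and hence termination.

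Let $x_0,\dots,x_m$ be a shortest plan with clearance $\delta/2$, so that $m\le N$. Unless the search has already succeeded, it stores a mode within $j\varepsilon$ of $x_j$ for each $j$. Indeed, $e_{j+1}$ is feasible from such a mode, because $j\varepsilon\le\delta/2$. By \eqref{eq:iso} the result is within $j\varepsilon$ of $x_{j+1}$, and either it or a mode within $\varepsilon$ of it is stored. For $j=m$ we obtain a goal mode. In breadth-first order, the same induction gives stored modes of depth at most $j$.
\end{proof}

This also gives probabilistic completeness in the exponential form used in \cite{grey}, with no dependence on $M$. Let $S$ be an integer bound on the number of stored modes, and let each iteration try a uniformly random stored mode and action. If a plan with clearance $\delta$ exists, the expected remaining time to success is always at most $NS|\A|$. Markov's inequality, applied to blocks of twice this length, shows that after $T$ iterations
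\[
\Pr[\text{FAILURE}]\le 2\cdot 2^{-T/(2NS|\A|)} .
\]

\section{Analysis}

The compactness argument does not show how fast $N$ grows. In this section we obtain a polynomial bound for finitely many headings, and then show that it fails in general.

\subsection{Finitely Many Headings}

Fix an algebraic action set whose rotation parts generate a finite group. Rotate the coordinates so that the start has the identity heading. The \emph{phase} of a mode is its stance type together with its heading. There are finitely many phases, and in each phase an action adds a fixed algebraic vector to the position. These vectors generate a group $\Delta\subset\R^d$ isomorphic to some $\Z^r$. Between modes of the same phase, $\dist$ is the Euclidean distance. Constants below may depend on $\A$.

We use Liouville's inequality in the following form. Let $L\ge2$. Take integers of absolute value at most $L$ and coordinates of displacements of walks with at most $L$ steps. \emph{A nonzero number obtained from these by a bounded number of arithmetic operations has absolute value between $L^{-O(1)}$ and $L^{O(1)}$.} Indeed, it is a quotient of two algebraic integers of a fixed number field, whose conjugates have modulus at most $L^{O(1)}$ and whose norms are nonzero integers. The statement applies in particular to the determinants in Cramer's rule.

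\textbf{Definitions:} A list of vectors is \emph{balanced} if some combination of them with strictly positive real coefficients is zero. The empty list is balanced. A subgroup $\Sigma\subseteq\Delta$ is \emph{saturated} if $\Delta/\Sigma$ is torsion-free. A \emph{spread error} is a random vector $\sum_i Y_iv_i$ of mean zero, where the $v_i\in\Delta$ are fixed and the $Y_i$ are independent integer variables that take no value with probability above $1/2$.

A sum of independent spread errors is a spread error. If $\Sigma$ is saturated, $u\in\Delta\setminus\Sigma$, and $\nu$ is a spread error, then
\begin{equation}\label{eq:spread}
\Pr[u+\nu\notin\Sigma]\ge 1/2 .
\end{equation}
This is clear if all $v_i\in\Sigma$. Otherwise choose $v_i\notin\Sigma$ and condition on the other coefficients. At most one value of $Y_i$ then puts the sum in $\Sigma$.

\begin{lemma}\label{lem:approx}
Let $u_1,\dots,u_m$ be balanced displacements of walks with at most $L$ steps, each of norm at most $1$. Let $u$ be an integer combination of them with $\|u\|\le1$, and let $0<\varepsilon\le1$. There are random integers $0\le k_j\le(L/\varepsilon)^c$ such that $\sum_j k_ju_j-u$ is a spread error of norm at most $\varepsilon$. Here $c$ depends only on $m$ and $\A$.
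\end{lemma}

\begin{proof}
Define $\varphi:\R^m\to\R^d$ by $\varphi(z)=\sum_j z_ju_j$. In this proof, ``polynomial'' means at most $(L/\varepsilon)^{O(1)}$. We first find independent $b_1,\dots,b_s\in\Z^m$ of polynomial norm, with $\|\varphi(b_i)\|\le\varepsilon/(2m)$, whose span contains $\ker\varphi$.

Suppose that the span $U$ of the vectors found so far does not contain $\ker\varphi$. Cramer's rule gives a basis of $\ker\varphi$, and some vector in it lies outside $U$. Its squared distance from $U$ is a ratio of Gram determinants. By Liouville's inequality we can rescale it to a vector $v\in\ker\varphi$ of polynomial norm at distance at least $1$ from $U$.

Let $P=\lceil 2m^2/\varepsilon\rceil$. Dirichlet's approximation theorem gives an integer $1\le q\le P^m$ and $b\in\Z^m$ with $\|qv-b\|_\infty\le1/P$. Then $b\notin U$ and $\|\varphi(b)\|\le m/P$. Add $b$ to the list. This happens at most $m$ times.

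Write $u=\varphi(k^0)$ with $k^0\in\Z^m$. By Cramer's rule, $u$ also has a real preimage of polynomial norm. By balance, the polyhedron $\{p\in\ker\varphi: \text{all } p_j\ge1\}$ is nonempty, and its vertices have polynomial norm. Adding a multiple of a vertex gives a preimage $z$ of $u$, of polynomial norm, with all coordinates at least $2\sum_i\|b_i\|$.

Write $z-k^0=\sum_i y_ib_i$. Independently for each $i$, round $y_i$ to an adjacent integer without changing its mean, and add a fair random sign to obtain $Y_i$. Set
\[
k=k^0+\sum_i Y_ib_i=z+\sum_i(Y_i-y_i)b_i .
\]
Since $|Y_i-y_i|\le2$, the vector $k$ is integral, nonnegative and of polynomial norm. The difference $\varphi(k)-u=\sum_iY_i\varphi(b_i)$ equals $\sum_i(Y_i-y_i)\varphi(b_i)$, so it is a spread error of norm at most $\varepsilon$.
\end{proof}

The next lemma takes the place of Birkhoff's theorem. It turns a very small average displacement into exact balance.

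\begin{lemma}\label{lem:balance}
For each $a>0$ there is $c\ge1$ with the following property. Let $P\ge2$ and $\Sigma\subseteq\Delta$. Suppose a randomly chosen walk has length $\lambda$ and displacement $u$, with $\|u\|\le1$ and
\begin{gather*}
\Pr[\lambda>L]\le PL^{-a}\quad\text{for all } L\ge1,\\
\Pr[u\notin\Sigma]\ge1/P,\qquad \|\mathbb{E}u\|\le P^{-c}.
\end{gather*}
Then there are at most $d+1$ possible outcomes, each of length at most $P^c$, whose displacements are balanced and not all in $\Sigma$.
\end{lemma}

\begin{proof}
Let $S(T)=\{v:\Pr[u=v,\ \lambda\le T]\ge1/T\}$. These sets increase with $T$. Walks of at most $L$ steps have $O(L^r)$ different displacements. Taking $L=T^{1/(r+1)}$ gives
\[
\Pr[u\notin S(T)]\le PL^{-a}+O(L^r)/T=O(PT^{-a'})
\]
for a constant $a'>0$. For any constant $b$ we can therefore choose $T_0<\dots<T_{d+1}$, each a fixed power of $P$, such that
\[
\Pr[u\notin S(T_0)]<1/P,\qquad \Pr[u\notin S(T_{k+1})]\le T_k^{-b}.
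\]
Take $b\ge1$ and $c$ with $P^c\ge T_{d+1}^{\,b}$. For some $k\le d$, the sets $S(T_k)$ and $S(T_{k+1})$ have the same real span. The vector
\[
w=\sum_{v\in S(T_{k+1})}\Pr[u=v]\,v
\]
lies in this span and has norm at most $2T_k^{-b}$.

Expand $w$ in a basis chosen from $S(T_k)$. By Liouville's inequality, its coefficients have absolute value at most $2T_k^{-b+O(1)}$, which is below $1/T_k$ when $b$ is large enough. Each member of $S(T_k)$ has weight at least $1/T_k$ in the displayed sum. Subtracting the expansion thus leaves all weights positive, so $S(T_{k+1})$ is balanced.

Some $v\in S(T_0)$ lies outside $\Sigma$. By Carath\'eodory's theorem for cones, $-v$ is a positive combination of at most $d$ members of $S(T_{k+1})$. Each of these vectors, and $v$ itself, is the displacement of an outcome of length at most $T_{k+1}$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\A$ be an algebraic action set whose rotation parts generate a finite group. There is a constant $c=c(\A)$ such that both properties in Theorem~\ref{thm:main} hold with $N=\lceil 2D/\delta\rceil^c$. In particular, pruned search is complete at clearance $\delta$ with a number of feasibility tests polynomial in $D/\delta$.
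\end{theorem}

\begin{proof}
Let $n=\lceil2D/\delta\rceil$. In this proof, ``polynomial'' means at most $n^{O(1)}$. Take a plan $x_0,\dots,x_M$ with clearance $\delta$. Define $t$-walks with respect to the finite sets of modes at which this plan applies each action. It suffices to find a $(\delta/2)$-walk of polynomial length from $x_0$ to within $\delta/2$ of $x_M$.

Put $\eta=\delta/(28(r+2))$. Divide the modes of each phase in the workspace into \emph{cells} of diameter at most $\eta$, using a polynomial number $Q$ of cells in all. A \emph{loop} at a cell $B$ is a walk that starts in $B$, ends in the same phase, and has displacement of norm at most $2\eta$.

Each cell will carry a \emph{kit}, which is a list of loops at that cell with balanced displacements. Let $\Lambda_B\subseteq\Delta$ be the group that these displacements generate. A \emph{move} is now either a step of the given plan or a \emph{slide} between two of its modes that lie in one cell $B$ and differ by an element of $\Lambda_B$. Chains and shortest chains are defined as before. We establish the following for $i=0,\dots,r+1$.

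\smallskip
$(\mathrm S_i)$ \emph{There are kits of at most $i(d+1)$ loops each, all of them $14i\eta$-walks of polynomial length, and a polynomial $N_i$, such that every shortest chain with $N_i$ moves visits a cell with $\operatorname{rank}\Lambda_B\ge i$.}
\smallskip

Empty kits satisfy $(\mathrm S_0)$.

\emph{Turning chains into walks.} Assume $(\mathrm S_i)$ and take a chain with $\ell\ge1$ moves. Apply Lemma~\ref{lem:approx} independently to each of its slides, with $\varepsilon=\eta/\ell$. This replaces the slide by a multiset of loops from the kit, with total displacement of norm at most $2\eta$.

The Steinitz lemma \cite{steinitz} says that vectors of norm at most $\rho$ in $\R^d$ with sum zero can be ordered so that all partial sums have norm at most $d\rho$. Apply it to the loop displacements together with the negative of their total, and shift the order cyclically to put that extra vector last. The partial sums then have norm at most $4d\eta\le12\eta$.

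Earlier slides contribute an error of at most $\eta$, and the cell has diameter at most $\eta$. So each loop is executed within $14\eta$ of its original location. Steps of the plan are displaced by at most $\eta$. We obtain a random $14(i+1)\eta$-walk with the same start as the chain and at most $(n\ell)^{c_1}$ steps, for a constant $c_1$. Its endpoint differs from that of the chain by a spread error of norm at most $\eta$. Call it the \emph{realization} of the chain.

\emph{Enlarging a kit.} Let $J$ be a polynomial integer to be fixed below, and put $N_{i+1}=Q(N_i+1)(J+1)$. By $(\mathrm S_i)$, a shortest chain with $N_{i+1}$ moves visits some cell $B$ of rank at least $i$ at least $J+1$ times. The first $J+1$ visits delimit $J$ subchains, which we call \emph{returns}. Their average number of moves is at most $E=2Q(N_i+1)$.

Let $\Sigma$ be the smallest saturated subgroup containing $\Lambda_B$. The index $[\Sigma:\Lambda_B]$ is a greatest common divisor of minors of the integer coordinates of the kit. It is thus bounded by a polynomial integer $I$, the same for all cells. Two visits to $B$ that differ by an element of $\Lambda_B$ must be consecutive modes of the chain, since the chain is shortest. Hence among any $2I$ consecutive returns, one has displacement outside $\Sigma$.

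Choose a return uniformly at random and take its realization. This is a loop at $B$, with some length $\lambda$ and displacement $u$. The displacements of the returns telescope, and spread errors have mean zero, so $\|\mathbb{E}u\|\le\eta/J$. Markov's inequality gives
\[
\Pr[\lambda>L]\le En\,L^{-1/c_1}.
\]
If $J\ge2I$, then \eqref{eq:spread} gives $\Pr[u\notin\Sigma]\ge1/(8I)$.

The number $P=\max(En,8I)$ does not depend on $J$. Fix $J=\lceil P^{c_2}\rceil$, where $c_2$ is the constant of Lemma~\ref{lem:balance} for $a=1/c_1$. That lemma supplies at most $d+1$ loops of polynomial length whose displacements are balanced and not all in $\Sigma$. Adding them to the kit preserves balance and raises the rank of $\Lambda_B$.

Enlarge, once each, the kits of all cells that arise in this way from some shortest chain for the old kits. A shortest chain with $N_{i+1}$ moves for the new kits either uses a new slide or is a shortest chain for the old kits. In both cases it visits an enlarged cell. This proves $(\mathrm S_{i+1})$.

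\emph{Conclusion.} No subgroup of $\Delta$ has rank $r+1$. By $(\mathrm S_{r+1})$, a shortest chain from $x_0$ to $x_M$ has fewer than $N_{r+1}$ moves. Any outcome of its realization is a walk of the required kind, because $14(r+2)\eta=\delta/2$.
\end{proof}

\subsection{A Scenario with Exponentially Long Plans}

With infinitely many headings, a short loop can fail to close by an exponentially small amount. The following scenario prescribes its feasibility sets directly, without deriving them from a robot's geometry.

\begin{theorem}\label{thm:lower}
There is a planar action set with rational entries such that, for infinitely many $D$, some problem of radius $D$ has a plan with clearance $1/20$, but all its plans have $2^{\Omega(D)}$ steps.
\end{theorem}

\begin{proof}
Identify the plane with $\mathbb C$ and let $\omega=(3+4i)/5$. Use two stance types. In the first, the robot can step forward or backward by $1$, or turn in place by $\omega$. In the second, it can turn in place by $\omega^{-1}$. It can also change type without moving.

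Since $\omega$ is not an algebraic integer, it is not a root of any nonzero polynomial with coefficients in $\{-1,0,1\}$. In particular, $\arg(\omega)/2\pi$ is irrational. Let $q$ be a large denominator of one of its continued-fraction convergents, so that $|\omega^j-1|\ge2/q$ for $0<j<q$. Put $D=q+2$.

The $2^q$ subset sums of $1,\omega,\dots,\omega^{q-1}$ are distinct and lie in a disc of radius $q$. Subtracting two close ones gives $c_j\in\{-1,0,1\}$ with
\[
z=\sum_{j<q}c_j\omega^j,\qquad 0<|z|=O(q2^{-q/2}).
\]

A \emph{lap} starts at the identity pose in the first type. It runs through the headings $1,\omega,\dots,\omega^{q-1}$, stepping by $c_j$ at heading $\omega^j$ whenever $c_j\ne0$. It then changes type, turns back to heading $1$, and changes type again. Its net effect is translation by $z$.

The modes at which the lap applies its actions are at mutual distance at least $1$. Indeed, those of equal type and heading are one step apart, and different headings give a distance of at least $2D/q$. Permit each action of the lap within distance $0.4$ of the mode where it is applied, and permit nothing else. Let the goal be the ball of radius $0.1$ about the translate of the start by $0.2z/|z|$.

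At most one action is feasible at each mode, so the robot repeats the lap. It needs at least $0.1/|z|=2^{\Omega(D)}$ laps to reach the goal. For large $q$, stopping after $\lfloor0.2/|z|\rfloor$ laps gives a plan with clearance $1/20$.
\end{proof}

\section{Conclusion}

For finite algebraic action sets, the clearance and the size of the workspace determine a computable search resolution and a computable bound on the number of steps. A planner can therefore stop and rule out all plans of a given clearance, however long they might be. In semi-algebraic environments it can produce a checkable certificate, and for a fixed action set with a finite rotation group the search needs only polynomially many feasibility tests.

Two limitations remain. The exponent in Theorem~\ref{thm:poly} depends on the action set and is far too large to guide the tuning of a practical planner. For infinitely many headings, we have shown only that the bound is computable and can be exponential. Whether an exponential bound always suffices is left open.

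\end{document}
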